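# Losing More Than Was at Stake: The Relative Game-to-Real Gap in Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who plan with different game models may incur higher costs than they predicted. We ask whether, together, they can lose far more than any of them believed there was to gain. For quadratic network games with a common shock, we study the *relative gap*: the total game-to-real gap divided by the largest total surplus that any player predicts. Suppose that the players hold $k$ distinct conjectures which differ only in the strength of interaction. For strongly monotone conjectures of bounded norm and closed convex action sets containing the origin, the relative gap is $O(\ln^2k)$, however close the games are to instability. For unconstrained games whose interaction matrices have norm at most $1-1/\kappa$, we show that the worst case is $(4/\pi^2+o(1))\ln^2\min\{k,\ln\kappa\}$, and that it is at most $24$ when all weights share a sign. A second parameter of disagreement changes the answer. In the same class, if the conjectured matrices span a space of fixed dimension $d\ge2$, the worst case has order $\min\{k,\kappa^{d-1}\}$. For undirected networks it has order $\min\{k,\kappa^{(d-1)/2}\}$, up to a power of $\ln\kappa$.

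## I. Introduction

Firms in a supply chain and devices on a power grid often know who their neighbors are better than they know how strongly those neighbors react. If each agent estimates the missing parameters, solves the resulting game, and commits to its own part of the solution, then the realized behavior is assembled from several different equilibria.

Ferguson, Maheshwari, Wu, and Sastry [1] call the difference between an agent's realized and predicted cost the *game-to-real gap*. They show that in quadratic network games [2] it can be arbitrarily large under arbitrarily small disagreement. In both of their constructions, however, the predicted surplus grows at least as fast as the gap. Their upper bounds likewise diverge as the game approaches instability, where the payoffs themselves can diverge. These results leave open whether disagreement can cause a loss that is large *compared with what is at stake*. We answer this question, first for the model of [1] in which players disagree about a scalar interaction strength, and then for disagreement about several parameters.

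Relative losses from misspecification have been studied under other solution concepts. Meir and Parkes [3] bound a biased price of anarchy in routing games, where agents reach an equilibrium of a common biased game. Zhu and Han [4] bound the relative cost of Berk–Nash learning in network games, with a constant that depends on the stability margin. Yıldırım, Collins, and Ferguson [5] keep the planning model of [1] and study closed-loop stability. We know of no earlier worst-case analysis of the ratio considered here.

Our tools come from other fields. Lemma 1 is a Rademacher–Menshov inequality [6], [7]. The factorization in its proof and the constant $1/\pi$ are known from triangular truncation [8], [9], and we claim no priority for the lemma. Lemma 2 is the standard monotonicity of a Tikhonov path [10]. Our first construction combines Menshov's Hilbert-matrix example with separated eigenvalues, in the spirit of [11]. For several parameters, we use power series as in reduced basis theory [12], a covering estimate of the type proved in [13], and the clock and phase-estimation constructions of quantum computation [14].

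The contributions are as follows. Section II defines the relative gap. Section III-B shows that it is unbounded even when the conjectured strengths are arbitrarily close (Proposition 1), and that it can grow polynomially when players disagree about two or more parameters (Proposition 2). Section III-C gives a guarantee for disagreement about strength that depends only on the number of conjectures and their norm (Theorem 1). For unconstrained games with interaction norm below one, it also finds the sharp leading constant (Theorem 2), shows that weights of both signs are needed for unbounded growth under such disagreement (Proposition 3), and determines the exponent for every fixed number of parameters (Theorem 3).

## II. Modeling the Relative Gap

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a joint action $x$, the block of player $i$ is $x_i$ and the $l$th coordinate is $x(l)$. The positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

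### A. Conjectured network games

Each player $i\in N=\{1,\dots,n\}$ chooses $u_i$ from a closed convex set $\mathcal U_i\subseteq\mathbb R^{m_i}$ that contains $0$. The game is *unconstrained*, as in [1], if every $\mathcal U_i=\mathbb R^{m_i}$. All players know the shock $\epsilon$. Player $i$ conjectures an interaction matrix $P^{(i)}$ with zero diagonal blocks, and believes that player $j$ has cost

$$J_j^{(i)}(u)=\tfrac12\|u_j\|^2-u_j^\top\big(P^{(i)}u+\epsilon\big)_j .$$

The true cost of player $i$ is $J_i=J_i^{(i)}$.

**Assumption 1.** Every conjecture satisfies $(P^{(i)}+P^{(i)\top})/2\prec I$.

Each conjectured game is then strongly monotone. Its unique Nash equilibrium $u^{(i)}$ is characterized by

$$\langle u^{(i)}-P^{(i)}u^{(i)}-\epsilon,\ v-u^{(i)}\rangle\ge0\qquad\text{for all }v\in\textstyle\prod_j\mathcal U_j. \tag{1}$$

The realized action is $u^\circ=(u_1^{(1)},\dots,u_n^{(n)})$, and the game-to-real gap of player $i$ is

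$$g_i=J_i(u^\circ)-J_i(u^{(i)})=u_i^{\circ\top}\big(P^{(i)}(u^{(i)}-u^\circ)\big)_i. \tag{2}$$

### B. Stakes and the relative gap

A player can always obtain cost zero by playing $0$. The total surplus predicted by player $i$ is therefore $W_i=-\sum_jJ_j^{(i)}(u^{(i)})$. Taking $v=0$ in (1) gives $W_i\ge\frac12\|u^{(i)}\|^2$, with equality in unconstrained games.

**Definition 1.** The *stakes* are $W=\max_iW_i$, and the *relative gap* is

$$R=\frac1W\sum_{i\in N}|g_i|.$$

We exclude the case $W=0$, in which all predictions and gaps vanish. Throughout, $M=\max_i\|u^{(i)}\|$, so that $M^2\le2W$. Our lower bounds hold for the signed sum $\sum_ig_i$, so they describe net losses.

## III. Evaluating the Relative Gap in Network Games

### A. Setup: contractive games and envelopes

**Definition 2.** An instance is *$(k,\kappa)$-contractive* if it is unconstrained, has at most $k$ distinct conjectures, and satisfies $\|P^{(i)}\|\le1-1/\kappa$ for all $i$. Among such instances, with any number of players:

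- $R_1(k,\kappa)$ is the supremum of $R$ when $P^{(i)}=\alpha^{(i)}P$ for a common matrix $P$ and *strengths* $\alpha^{(i)}>0$.
- $R_d(k,\kappa)$, for $d\ge2$, is the supremum of $R$ when the $P^{(i)}$ span a linear space of dimension at most $d$.

We write $R_d^{\rm sym}$ when the matrices are also required to be symmetric.

The second case describes a network with $d$ known layers, such as trade and credit, whose weights are disputed.

**Definition 3.** The *envelope* of a set $X$ of vectors is

$$\operatorname{env}X=\Big(\sum_l\sup_{x\in X}x(l)^2\Big)^{1/2}.$$

A vector that takes each of its blocks from some member of $X$ has norm at most $\operatorname{env}X$. The envelope is subadditive under sums of sets, and its square is subadditive under unions. If $X$ lies in a subspace of dimension $D$, then

$$\operatorname{env}X\le\sqrt D\,\sup_{x\in X}\|x\|. \tag{3}$$

Indeed, $x(l)^2\le\Pi_{ll}\|x\|^2$ for the orthogonal projection $\Pi$ onto that subspace, and $\operatorname{tr}\Pi=D$.

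In an unconstrained game $P^{(i)}u^{(i)}=u^{(i)}-\epsilon$, so (2) becomes

$$g_i=u_i^{\circ\top}\big(u^\circ-\epsilon-P^{(i)}u^\circ\big)_i. \tag{4}$$

Suppose that the instance is contractive and its conjectures span at most $d$ dimensions. Then $\|\epsilon\|\le2M$, and (3) gives $\operatorname{env}\{P^{(i)}u^\circ\}_i\le\sqrt d\,\|u^\circ\|$. Applying Cauchy–Schwarz to (4),

$$R\le2(1+\sqrt d)B^2+4B,\qquad B:=\|u^\circ\|/M. \tag{5}$$

### B. Network games with arbitrarily large relative gap

Since $B^2\le k$, a large relative gap in a contractive instance requires many distinct conjectures. These conjectures can nevertheless be arbitrarily close to one another.

**Proposition 1.** *There are absolute constants $C,k_0$ with the following property. For every $\delta\in(0,1]$ and $k\ge k_0$, there is a $(k,\,1+2^k/\delta)$-contractive instance with $4k$ players and scalar actions, in which $P^{(i)}=\alpha^{(i)}P$, $P$ is symmetric, $\|P\|=1$, all strengths lie in $(1-\delta,1)$, and*

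$$\frac1W\sum_ig_i\ge\frac4{\pi^2}\ln^2k-C\ln k,\qquad \frac1W\sum_iJ_i(u^\circ)\ge\frac3{\pi^2}\ln^2k-C\ln k .$$

Every player here predicts that nobody will have positive cost. Yet the realized total cost is an unbounded multiple of the most optimistic forecast of the surplus. With more than one disputed parameter, the relative gap can grow much faster.

**Proposition 2.** *For $d\ge2$ and $k,\kappa\ge C_d$,*

$$R_d(k,\kappa)\ge c_d\min\{k,\kappa^{d-1}\},\qquad R_d^{\rm sym}(k,\kappa)\ge c_d\min\{k,\kappa^{(d-1)/2}\}.$$

Both propositions are proved by construction in the Appendix.

### C. Characterization of the worst-case relative gap

#### 1) Heterogeneous interaction strengths

Let $c_r=4^{-r}\binom{2r}r$ and $\gamma_q=\sum_{r=0}^{q-1}c_r^2$, with $\gamma_0=0$. Since $c_r^2\le1/(\pi r)$ for $r\ge1$, we have $\gamma_q\le1+(1+\ln q)/\pi$ for $q\ge1$.

**Theorem 1.** *Suppose that Assumption 1 holds, the action sets are closed, convex, and contain $0$, and $P^{(i)}=\alpha^{(i)}P$ with $k$ distinct positive strengths. Let $\rho=\max_i\|P^{(i)}\|$. Then*

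$$R\le4\rho^2\gamma_{k-1}(1+\rho\gamma_{k-1}).$$

The proof uses two lemmas. The first bounds the envelope of a sequence with controlled increments. The second shows that equilibria, ordered by strength, form such a sequence.

**Lemma 1.** *Let $x_0=0,x_1,\dots,x_q$ be vectors and let $0=s_0\le\dots\le s_q$. If $\|x_b-x_a\|^2\le s_b-s_a$ for all $a<b$, then $\operatorname{env}\{x_a\}_a\le\gamma_q\sqrt{s_q}$.*

*Proof.* The $c_r$ are the coefficients of $(1-z)^{-1/2}$, and they decrease. The coefficients of $(1-z)^{1/2}$ are $h_0=1$ and $h_r=c_r-c_{r-1}=-c_{r-1}/(2r)$. Thus $|h_r|$ decreases and $\sum_{r\ge1}|h_r|\le1$.

Let $H$ be the $q\times q$ lower triangular matrix with entries $h_{a-b}$. Its inverse is lower triangular with entries $c_{a-b}$. By Cauchy–Schwarz, every $f\in\mathbb R^q$ satisfies $\max_af_a^2\le\gamma_q\|Hf\|^2$.

The matrix $Z=H^\top H$ has nonpositive off-diagonal entries and nonnegative row sums, because

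$$Z_{ab}=h_{b-a}+\sum_{r=1}^{q-b}h_rh_{r+b-a}\le0\quad(a<b),\qquad (Z\mathbf 1)_a=\sum_{r=0}^{q-a}h_rc_{a-1+r}\ge0 .$$

Hence, with $f_0=0$, there are weights $\omega_{ab}\ge0$ such that

$$\|Hf\|^2=\sum_{0\le a<b\le q}\omega_{ab}(f_b-f_a)^2 .$$

Taking $f_a=\mathbb 1[a\ge j]$ shows that $\sum_{a<j\le b}\omega_{ab}=\gamma_{q-j+1}\le\gamma_q$. Now take $f_a=x_a(l)$ and sum over $l$:

$$\big(\operatorname{env}\{x_a\}_a\big)^2\le\gamma_q\sum_{a<b}\omega_{ab}(s_b-s_a)=\gamma_q\sum_{j=1}^q(s_j-s_{j-1})\sum_{a<j\le b}\omega_{ab}\le\gamma_q^2s_q.\qquad\blacksquare$$

**Lemma 2.** *Let $0<\alpha<\beta$, where $\beta P$ satisfies Assumption 1. Let $w$ and $v$ be the equilibria for $\alpha P$ and $\beta P$, respectively. Then*

$$\|v-w\|^2\le\|v-\epsilon\|^2-\|w-\epsilon\|^2.$$

*Proof.* Put $\Delta=v-w$. Test (1) for each equilibrium at the other, divide by the corresponding strength, and add. This gives

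$$\Big(\frac1\alpha-\frac1\beta\Big)\langle w-\epsilon,\Delta\rangle\ge\frac1\beta\|\Delta\|^2-\langle P\Delta,\Delta\rangle\ge0 .$$

The claim follows by expanding $\|v-\epsilon\|^2=\|(w-\epsilon)+\Delta\|^2$. ∎

*Proof of Theorem 1.* Rescale $P$ so that the largest strength is $1$; then $\|P\|=\rho$. List the equilibria as $v_0,\dots,v_{k-1}$ in order of decreasing strength, and put

$$s_a=\|v_0-\epsilon\|^2-\|v_a-\epsilon\|^2.$$

Lemma 2 gives $\|v_b-v_a\|^2\le s_b-s_a$ for $a<b$. With $\Delta=v_0-v_a$, condition (1) for $v_0$ gives

$$s_a=2\langle v_0-\epsilon,\Delta\rangle-\|\Delta\|^2\le2\langle Pv_0,\Delta\rangle-\|\Delta\|^2\le\|Pv_0\|^2\le\rho^2M^2 .$$

Apply Lemma 1 to $v_a-v_0$ with the numbers $s_a$, and to $P(v_a-v_0)$ with the numbers $\rho^2s_a$. We obtain

$$E_1:=\operatorname{env}\{v_a-v_0\}_a\le\rho\gamma_{k-1}M,\qquad E_2:=\operatorname{env}\{P(v_a-v_0)\}_a\le\rho^2\gamma_{k-1}M .$$

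In (2), write $u^{(i)}-u^\circ=(u^{(i)}-v_0)-(u^\circ-v_0)$. Since $\|u^\circ-v_0\|\le E_1$ and $\alpha^{(i)}\le1$, Cauchy–Schwarz gives

$$\sum_i|g_i|\le(M+E_1)(E_2+\rho E_1). \tag{6}$$

Substituting the bounds on $E_1,E_2$ and using $M^2\le2W$ completes the proof. ∎

For $\rho\le1$, Proposition 1 attains the leading term $(4/\pi^2)\ln^2k$ of this bound, but with an exponentially small stability margin. The next result shows that only about $\ln\kappa$ conjectures matter when the margin is $1/\kappa$.

**Theorem 2.** *Let $K=\min\{k,\ln\kappa\}\ge2$. Then both $R_1(k,\kappa)$ and $R_1^{\rm sym}(k,\kappa)$ equal*

$$\frac4{\pi^2}\ln^2K+O(\ln K),$$

*with an absolute implied constant.*

*Proof.* For large $K$, the lower bound is Proposition 1 with $\delta=1$ and $\min\{k,\lfloor\log_2(\kappa-1)\rfloor\}\ge K-1$ strengths. For bounded $K$ it is trivial.

For the upper bound, we may assume $P\ne0$ and rescale so that $\|P\|=1$. Then $A=I-P$ satisfies $\langle x,Ax\rangle\ge0$ for all $x$. Define

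$$z(t)=(tI+A)^{-1}P\epsilon,\qquad t>0 .$$

The equilibrium at strength $1/(1+t)$ is $\epsilon+z(t)$. Player $i$ corresponds to $t_i=1/\alpha^{(i)}-1>1/\kappa$, and $\|z(t_i)\|=\|P^{(i)}u^{(i)}\|\le M$. We bound three envelopes.

*Weak interactions.* We have $z(t)\to0$ as $t\to\infty$, and $\|z'(t)\|\le\|\epsilon\|/t^2\le2M/t^2$. Minkowski's inequality gives

$$\operatorname{env}\{z(t):t\ge1\}\le\int_1^\infty\|z'(t)\|\,dt\le2M .$$

*Rounded strengths.* Put $t_*=\min_it_i$, $\zeta(\tau)=z(t_*e^\tau)$, and $\tau_i=\ln(t_i/t_*)$. Players with $t_i<1$ have $\tau_i\in[0,\ln\kappa)$. For these players, $\lfloor\tau_i\rfloor$ takes $q\le K+1$ values. List the vectors $\zeta(\lfloor\tau_i\rfloor)$ as $x_1,\dots,x_q$, in decreasing order of the argument. By Lemma 2, they satisfy the hypothesis of Lemma 1 with $s_a=\|x_a\|^2\le\|\zeta(0)\|^2\le M^2$. Their envelope is therefore at most $\gamma_qM$.

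*Rounding errors.* Differentiation gives $(tI+A)\zeta'=-t\zeta$, where $t=t_*e^\tau$. Pairing with $\zeta'$ yields $\|\zeta'\|^2\le-\langle\zeta,\zeta'\rangle$. Cauchy–Schwarz in each coordinate now gives

$$\big(\operatorname{env}\{\zeta(\tau)-\zeta(\lfloor\tau\rfloor):\tau\ge0\}\big)^2\le\int_0^\infty\|\zeta'\|^2\,d\tau\le M^2/2 .$$

Adding the three envelopes and $\|\epsilon\|\le2M$ shows that $B\le\gamma_q+5\le(\ln K)/\pi+O(1)$. Inequality (5) with $d=1$ finishes the proof. ∎

#### 2) Networks with weights of one sign

Write $|P|$ and $|x|$ for entrywise absolute values.

**Proposition 3.** *In an unconstrained game satisfying Assumption 1, suppose that $P^{(i)}=\alpha^{(i)}P$ with $\alpha^{(i)}>0$ and $\alpha^{(i)}\big\||P|\big\|\le1$ for all $i$. Then $R\le24$. In particular, this holds for contractive instances of this form in which the entries of $P$ are all nonnegative or all nonpositive.*

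*Proof.* We use the following case of Akcoglu's dominated ergodic theorem [15]. If a matrix $T$ has nonnegative entries and $\|T\|\le1$, then the averages $\frac1{r+1}\sum_{j=0}^rT^jf$, $r\ge0$, have envelope at most $2\|f\|$.

Normalize as in the proof of Theorem 1, so that $\rho\le\big\||P|\big\|\le1$. Since $\epsilon=(I-P)v_0$, the equilibrium $v$ at strength $\alpha<1$ satisfies

$$v_0-v=(1-\alpha)\sum_{r\ge0}\alpha^rP^r(Pv_0).$$

In absolute value, this is entrywise at most $(1-\alpha)\sum_r\alpha^rT^rf$, where $T=|P|$ and $f=|Pv_0|$. That vector is a convex combination of the averages above, with weights $(1-\alpha)^2(r+1)\alpha^r$. Hence $E_1\le2M$. The same argument with $f=|P^2v_0|$ gives $E_2\le2M$. By (6), $\sum_i|g_i|\le12M^2=24W$. ∎

#### 3) Heterogeneous weights on several layers

**Theorem 3.** *For $d\ge2$ and $k,\kappa\ge C_d$,*

$$c_d\min\{k,\kappa^{d-1}\}\le R_d(k,\kappa)\le C_d\min\{k,\kappa^{d-1}\},$$

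$$c_d\min\{k,\kappa^{(d-1)/2}\}\le R_d^{\rm sym}(k,\kappa)\le C_d\min\{k,\kappa^{(d-1)/2}\ln^d\kappa\}.$$

We group nearby conjectures using the following covering estimates. Part (b) is of the type established in [13], and we include a short proof.

**Lemma 3.** *Let $d\ge2$, and let $\mathbb B$ be the closed unit ball of a norm $\|\cdot\|$ on a space of dimension at most $d$. A finite set $X\subseteq(1-1/\kappa)\mathbb B$ can be partitioned into cells, each with a center $x\in X$, in either of the following ways:*

*(a) there are at most $C_d\kappa^{d-1}$ cells, and $\|y-x\|\le(1-\|x\|)/2$ for every $y$ in the cell of $x$;*

*(b) there are at most $C_d\kappa^{(d-1)/2}$ cells, and $x\pm2(y-x)\in\mathbb B$ for every $y$ in the cell of $x$.*

*Proof.* By John's theorem, choose coordinates in which the norm is within a factor $C_d$ of the Euclidean norm. For each $\eta=2^{-j}\in[1/\kappa,1]$, set

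$$X_\eta=\{x\in X:\eta/2<1-\|x\|\le\eta\},\qquad\Sigma_\eta=\{z:\eta/4\le1-\|z\|\le2\eta\}.$$

The sets $X_\eta$ partition $X$, and $\operatorname{vol}\Sigma_\eta\le C_d\eta$. We partition each $X_\eta$ separately and sum the resulting geometric series over $\eta$.

(a) Take a maximal $\eta/4$-separated subset of $X_\eta$ as centers, and assign each point to a nearest center. The open balls of radius $\eta/8$ about the centers are disjoint and lie in $\Sigma_\eta$. There are therefore at most $C_d\eta^{1-d}$ centers.

(b) We use the universal self-concordant barrier [16, Ch. 2]. This is a $C^3$ function $F$ on the interior of $\mathbb B$ with positive definite Hessian. Writing $\|h\|_x^2=h^\top\nabla^2F(x)h$, it has three properties:

1. If $\|y-x\|_x\le1$, then $y\in\mathbb B$.
2. If $r=\|y-x\|_x<1$, then $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$ for all $h$.
3. $\langle\nabla F(x),y-x\rangle\le C_d$ for all $y\in\mathbb B$.

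Repeatedly choose an unassigned $x\in X_\eta$ as a center, and assign to it all unassigned $y\in X_\eta$ with $\|y-x\|_x\le1/2$. Property 1 gives the required condition on each cell.

Consider the ellipsoids $D_x=\{z:\|z-x\|_x\le1/10\}$ about the centers. They are disjoint, because by property 2 a point of $D_x\cap D_y$ would force $\|y-x\|_x\le0.1+0.1/0.81<1/2$. They lie in $\Sigma_\eta$, because $x\pm10(z-x)\in\mathbb B$ for $z\in D_x$, and convexity then gives

$$0.9(1-\|x\|)\le1-\|z\|\le1.1(1-\|x\|).$$

Property 2 also gives $\int_{D_x}\sqrt{\det\nabla^2F}\ge c_d$.

The map $\nabla F$ is injective, and property 3 bounds its norm on $\Sigma_\eta$ by $C_d/\eta$. Cauchy–Schwarz and a change of variables give

$$\int_{\Sigma_\eta}\sqrt{\det\nabla^2F}\le\big(\operatorname{vol}\Sigma_\eta\cdot\operatorname{vol}\nabla F(\Sigma_\eta)\big)^{1/2}\le C_d\,\eta^{-(d-1)/2}.$$

Thus $X_\eta$ has at most $C_d\eta^{-(d-1)/2}$ centers. ∎

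*Proof of Theorem 3.* The lower bounds are Proposition 2. By (5), the upper bounds follow from corresponding bounds on $B^2$, and we already know that $B^2\le k$.

Apply Lemma 3 to the set of conjectures, using the operator norm on their span. Write $u(Q)=(I-Q)^{-1}\epsilon$. In a cell with center $Q_0$, put $A_0=I-Q_0$ and expand

$$u(Q)=\sum_{r\ge0}\phi_r(Q),\qquad\phi_r(Q)=\big(A_0^{-1}(Q-Q_0)\big)^ru(Q_0).$$

Convergence follows from the estimates below. The term $\phi_r$ is a homogeneous polynomial of degree $r$ in the at most $d$ coordinates of $Q-Q_0$. Its values therefore lie in a subspace of dimension at most $(r+1)^{d-1}$.

In general, use partition (a). Since $\|A_0^{-1}\|\le1/(1-\|Q_0\|)$, we have $\|\phi_r(Q)\|\le2^{-r}M$. By (3), the equilibria of one cell have envelope at most

$$\sum_{r\ge0}(r+1)^{(d-1)/2}2^{-r}M\le C_dM.$$

Summing squares over the cells gives $B^2\le C_d\kappa^{d-1}$.

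For symmetric conjectures, use partition (b). Then $\pm2(Q-Q_0)\preceq A_0$, so $\|A_0^{-1/2}(Q-Q_0)A_0^{-1/2}\|\le1/2$. Since $I/\kappa\preceq A_0\preceq2I$, it follows that

$$\|\phi_r(Q)\|\le\sqrt{2\kappa}\;2^{-r}M .$$

By (3), there is $r_0\le C_d\ln\kappa$ such that the tail $\sum_{r>r_0}\phi_r$ has envelope at most $M$ on the cell. The head $\sum_{r\le r_0}\phi_r$ then has norm at most $2M$ at every conjecture in the cell, and it takes values in a subspace of dimension at most $(r_0+1)^d$. The equilibria of the cell thus have envelope at most $C_d(\ln\kappa)^{d/2}M$. Summing squares gives $B^2\le C_d\kappa^{(d-1)/2}\ln^d\kappa$. ∎

### D. Numerical examples

*A diverging gap that stays below the stakes.* Take two unconstrained players with $P=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, shock $\epsilon=(1,1)$, and strengths $1-1/\kappa$ and $1/2$, where $\kappa>2$. Their predictions are $(\kappa,\kappa)$ and $(2,2)$. Then $g_1=(\kappa-1)(\kappa-2)$, $g_2=2-\kappa$, and $W=\kappa^2$. The first player's gap diverges with $\kappa$, while $R=1-2/\kappa$.

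*Size of the guarantee.* For $\rho\le1$, Theorem 1 gives $R\le8$ with two conjectured strengths and $R<154$ with a million. These bounds hold for every number of players and every positive stability margin.

## IV. Conclusion

Players who plan with different network games can lose an unbounded multiple of the largest surplus that any of them predicts. In contractive games, the size of this multiple depends on what they disagree about. Disagreement about a single strength has worst case $(4/\pi^2+o(1))(\ln\ln\kappa)^2$ when the number of conjectures is unrestricted, and a bounded worst case when the weights share a sign. Disagreement about two layers already allows growth of order $\kappa$. We have not determined whether the logarithmic factor in the undirected case of Theorem 3 is necessary.

## Appendix

Both constructions obtain zero diagonals by doubling. Given a matrix $Q$ with $\|Q\|<1$ and a vector $b$, the *doubled game* has one player per coordinate and

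$$\widehat Q=\begin{bmatrix}0&Q\\Q&0\end{bmatrix},\qquad\epsilon=(b,b).$$

The map $Q\mapsto\widehat Q$ is linear and preserves norm and symmetry. The equilibrium is $(x,x)$ with $x=(I-Q)^{-1}b$, and the total surplus is $\|x\|^2$.

### Proof of Proposition 1

All implied constants in this proof are absolute.

*The network.* Let $\Omega$ be the $k\times k$ skew-symmetric circulant matrix with zero diagonal and entries $\Omega_{al}=\frac1k\cot\frac{\pi(a-l)}k$ for $a\ne l$. Then $\Omega\mathbf 1=0$. The classical identity

$$\sum_{r=1}^{k-1}\cot\frac{\pi r}k\,\sin\frac{2\pi jr}k=k-2j\qquad(0<j<k)$$

shows that its other eigenvalues have moduli $|1-2j/k|$. Hence $\|\Omega\|\le1$. Define

$$X=\begin{bmatrix}\Omega\\(I-\Omega^\top\Omega)^{1/2}\end{bmatrix}\in\mathbb R^{2k\times k},\qquad e=\frac1{\sqrt k}\begin{bmatrix}\mathbf 1\\0\end{bmatrix},$$

so that $X^\top X=I$, $\|e\|=1$, and $X^\top e=0$. For $a=1,\dots,k$, put $t_a=\delta2^{-a}$ and $\alpha_a=1/(1+t_a)$. Set

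$$A=X\operatorname{diag}(t_1,\dots,t_k)X^\top+2(I-XX^\top),\qquad Q=I-A,\qquad b=AX\mathbf 1/\sqrt k .$$

Then $Q$ is symmetric, $\|Q\|=1$, $Qe=-e$, and $\|b\|\le1$. Also $1-\delta<\alpha_a\le1-(1+2^k/\delta)^{-1}$.

*The predictions.* Since $I-\alpha_aQ=\alpha_a(t_aI+A)$,

$$x_a:=(I-\alpha_aQ)^{-1}b=\frac{X\mu_a}{\sqrt k},\qquad\mu_a(l)=\frac{(1+t_a)t_l}{t_a+t_l}\in(0,1].$$

In particular $\|x_a\|\le1$. For $l\le a$ we have $1-\mu_a(l)\le2^{l-a}$, and for $l>a$ we have $\mu_a(l)\le2\cdot2^{a-l}$. Therefore

$$\sum_l\big|\mu_a(l)-\mathbb 1[l\le a]\big|\le6. \tag{7}$$

Take $P=\widehat Q$ and $\epsilon=(b,b)$. In each of the two copies, give strength $\alpha_a$ to player $a$ for $a\le k$, and strength $\alpha_1$ to the remaining $k$ players. Then $W\le1$ and $u^\circ=(y,y)$. Here $y(a)=x_a(a)$ for $a\le k$, and the last $k$ coordinates of $y$ form a vector of norm at most $1$.

*The realized action.* By (7) and $|\Omega_{al}|\le1$, for $a\le k$,

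$$\sqrt k\,y(a)=\sigma_a+O(1),\qquad\sigma_a=\frac1k\sum_{r=1}^{a-1}\cot\frac{\pi r}k .$$

Let $a'=\min\{a,k+1-a\}$. The identity $\cot(\pi-x)=-\cot x$ gives $\sigma_a=\sigma_{a'}$. Since $|\cot x-1/x|\le1$ on $(0,\pi/2]$, we obtain $\sigma_a=(\ln a')/\pi+O(1)$. Moreover,

$$\frac1k\sum_{a=1}^k\ln^2\frac k{a'}\le2\int_0^1\ln^2x\,dx=4 .$$

With $L=(\ln k)/\pi$, it follows that $\|y-Le\|=O(1)$.

*The gap.* Let $D$ be the diagonal matrix of strengths in one copy. Then $1-1/k\le e^\top De\le1$. Since $Qe=-e$,

$$\|y\|^2=L^2+O(L),\qquad y^\top DQy=-L^2+O(L).$$

Summing (4) over both copies gives

$$\sum_ig_i=2\big(\|y\|^2-y^\top b-y^\top DQy\big)=4L^2+O(L).$$

Finally, $\sum_iJ_i(u^{(i)})=-\frac12\|u^\circ\|^2=-\|y\|^2$, so $\sum_iJ_i(u^\circ)=3L^2+O(L)$. Both totals are positive for large $k$, and $W\le1$. ∎

### Proof of Proposition 2

Fix an integer $p\ge1$, and put $q=4dp$ and $T=2(d-1)q$. We construct $p^{d-1}$ conjectures, each of whose equilibria has a fixed fraction of its norm on a coordinate of its own.

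*Step 1: the layer weights.* Choose real symmetric matrices $\Gamma_1,\dots,\Gamma_d$ on a space $V$ that anticommute pairwise and square to $I$. For example, take

$$\Gamma_l=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(d-l)}.$$

Put $\Gamma(\theta)=\sum_l\theta_l\Gamma_l$ and $O_l(\theta)=\Gamma_l\Gamma(\theta)$. For a unit vector $\theta\in\mathbb R^d$, these matrices are orthogonal, $\Gamma(\theta)^2=I$, and $O_l+O_l^{-1}=2\theta_lI$. The Chebyshev recurrence gives $O_l^r+O_l^{-r}=2\cos(r\arccos\theta_l)I$. Fixing a unit vector $v\in V$, we conclude that

$$v^\top O_l(\theta)^rv=\cos(r\arccos\theta_l).$$

For $a\in\{1,\dots,p\}^{d-1}$, let $\theta^a$ be a unit vector with $\theta^a_l=\sin(\pi a_l/q)$ for $l<d$. It exists because these entries lie in $(0,1/d)$. For $s\in\mathcal S=\{0,\dots,q-1\}^{d-1}$, define

$$\psi_a(s)=\prod_{l<d}v^\top O_l(\theta^a)^{2s_l}v=\prod_{l<d}(-1)^{s_l}\cos\frac{2\pi a_ls_l}q .$$

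Since $p<q/2$, the vectors $\psi_a\in\mathbb R^{\mathcal S}$ are pairwise orthogonal, and $\|\psi_a\|^2=(q/2)^{d-1}$.

*Step 2: a chain of linear maps.* On $\mathcal H=\mathbb R^{\mathcal S}\otimes V^{\otimes(d-1)}$, define maps $F_1(\theta),\dots,F_{2T}(\theta)$ that are block diagonal in $s$. In block $s$, the sequence is as follows.

- For $l=1,\dots,d-1$ in turn, apply $O_l(\theta)$ to the $l$th factor $V$ a total of $2s_l$ times. Then apply $\Gamma(\theta)$ to that factor $2(q-s_l)$ times. This accounts for $T$ maps.
- Apply $\Gamma(\theta)$ to the first factor $V$ another $T$ times.

Each $F_\tau(\theta)$ is linear in $\theta$ and is orthogonal for unit $\theta$. Put

$$\xi_0=|\mathcal S|^{-1/2}\,\mathbf 1\otimes v^{\otimes(d-1)},\qquad\xi_\tau^a=F_\tau(\theta^a)\cdots F_1(\theta^a)\,\xi_0,\qquad\chi_a=\frac{\psi_a}{\|\psi_a\|}\otimes v^{\otimes(d-1)}.$$

The $\chi_a$ are orthonormal. The padding factors $\Gamma(\theta^a)$ cancel in pairs, so

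$$\langle\chi_a,\xi_\tau^a\rangle=|\mathcal S|^{-1/2}\|\psi_a\|=2^{-(d-1)/2}\qquad\text{for even }\tau\in[T,2T]. \tag{8}$$

*Step 3: the conjectures.* Index the components of $\mathcal H^{2T+1}$ by $\tau=0,\dots,2T$. Let $\Lambda(\theta)$ have the block $F_\tau(\theta)$ in position $(\tau,\tau-1)$ and zero blocks elsewhere. For unit $\theta$, the orthogonal matrix $\operatorname{diag}(I,F_1,F_2F_1,\dots)$ conjugates $\Lambda(\theta)$ to the ordinary block shift.

Let $b=(\xi_0,0,\dots,0)$. For either choice of $Q_a$ in the table, this conjugation gives the stated norm and shows that $x_a=(I-Q_a)^{-1}b$ has components $w_\tau\xi_\tau^a$.

| Case | $Q_a$ | Norm of $Q_a$ | $w_\tau$ |
|---|---|---|---|
| Directed | $(1-\frac1{4T})\Lambda(\theta^a)$ | $1-\frac1{4T}$ | $(1-\frac1{4T})^\tau$ |
| Symmetric | $\frac12\big(\Lambda(\theta^a)+\Lambda(\theta^a)^\top\big)$ | $\cos\frac\pi{2T+2}\le1-\frac1{2(T+1)^2}$ | $\frac{2T+1-\tau}{T+1}$ |

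In both cases the $Q_a$ span at most $d$ dimensions. Also $0<w_\tau\le2$ for all $\tau$, and $w_\tau\ge1/2$ for $\tau\le3T/2$. Thus $\|x_a\|^2\le16T$, and this norm does not depend on $a$.

Let $\mathcal T$ be the set of even integers in $[T,3T/2]$, so that $|\mathcal T|\ge T/4$. Let $f_a$ have component $|\mathcal T|^{-1/2}\chi_a$ for $\tau\in\mathcal T$ and zero otherwise. The $f_a$ are orthonormal, and (8) gives

$$\langle f_a,x_a\rangle^2\ge2^{-d-3}T\ge2^{-d-7}\|x_a\|^2 .$$

Rescale $b$ so that every $\|x_a\|=1$; then $\|b\|\le2$. Make an orthogonal change of basis that turns the $f_a$ into coordinate vectors.

*Step 4: the gap.* Use the doubled games $\widehat Q_a$, for which $W=1$. In the first copy, the player at coordinate $f_a$ conjectures $\widehat Q_a$. All other players in both copies conjecture one fixed $\widehat Q_{a_0}$. Then

$$u^\circ=(y,x_{a_0}),\qquad\|y\|^2\ge2^{-d-7}p^{d-1}.$$

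We sum (4) over the players. The shock term satisfies $\langle u^\circ,\epsilon\rangle\le2\|y\|+2$. By (3), the interaction terms of the first copy total at most $\|y\|\operatorname{env}\{Q_ax_{a_0}\}_a\le\sqrt d\,\|y\|$ in absolute value. Those of the second copy total at most $\|y\|$. Hence

$$\sum_ig_i\ge\|y\|^2-(3+\sqrt d)\|y\|-1\ge c_d\,p^{d-1}$$

once $p$ is large enough in terms of $d$.

Finally, $T=8d(d-1)p$. Choose the largest $p$ such that $p^{d-1}\le k$ and, in addition, $4T\le\kappa$ in the directed case or $2(T+1)^2\le\kappa$ in the symmetric case. The instance is then $(k,\kappa)$-contractive, and the two claimed bounds follow. ∎
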